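# Dual regularization can make equilibrium existence NP-hard in a single energy market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luna, Sagastizábal, Filiberti, Gabriel and Solodov regularize multi-leader single-follower games by penalizing the follower's multipliers, and ask whether this helps equilibria to exist. We settle the question for their one-bus energy market, completed with a deficit cost above all admissible bids, for the penalties $\beta\|\lambda\|_r^q/q$ with small $\beta$. Without regularization, a pure equilibrium always exists and is found by sorting. With regularization, the answer depends on who is paid for the reserve that the penalty creates. If the leaders are not paid for it, deciding existence is strongly NP-hard whenever $r<\infty$ and $(r,q)\ne(1,1)$. This covers the Tikhonov penalty and all non-polyhedral $\ell_r$-norms. If they are paid for it, the problem is strongly NP-hard whenever $q>r$. In the remaining cases an equilibrium exists for all small $\beta$, assuming a unique cheapest leader when $r=\infty$ and the reserve is paid. Hardness persists for a tolerance of $\beta$ divided by a polynomial in the number of leaders, which is optimal up to a polynomial factor.

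**Key words.** equilibrium problems with equilibrium constraints; dual regularization; energy markets; computational complexity.

**AMS subject classifications.** 90C33, 91A10, 90C60, 68Q17

## 1. Introduction

In an electricity pool, generators submit prices and quantities, and an independent system operator (ISO) clears the market by linear programming. Generators who anticipate the outcome play a multi-leader single-follower game, an instance of an equilibrium problem with equilibrium constraints (EPEC). The market price is a multiplier of the linear program and need not be unique.

Luna et al. [9] address this ambiguity by subtracting a penalty $\beta h(\lambda)$ from the ISO's dual objective, where $\lambda$ is the vector of rents. For fixed bids, they prove that the regularized price converges to the least clearing price as $\beta\to0$. Their numerical scheme solves the regularized EPECs for decreasing $\beta$. They leave open, at the end of their Section 3, whether regularization is beneficial for the existence of equilibria.

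A modest hope is that a small penalty does no harm, so that an easily solved EPEC remains solvable. We show that this fails in the one-bus market of [9], with a deficit cost added to keep prices bounded. That market always has an explicit equilibrium (Proposition 2.3). Yet four leaders suffice for the Tikhonov penalty to destroy all equilibria, however small $\beta$ is (Example 2.4). With more leaders, it is strongly NP-hard to decide whether any equilibrium remains.

We classify the whole family
$$h(\lambda)=\tfrac1q\|\lambda\|_r^q,\qquad 1\le r\le\infty,\quad 1\le q<\infty,\tag{1.1}$$
which contains the norms and the Tikhonov penalty discussed in [9]. On the primal side, the penalty attaches a small reserve to each offer. We call the settlement *net* if leaders are not paid for this reserve, and *gross* if they are. Theorems 3.2 and 4.1 give the following picture.

| Settlement | An equilibrium exists for all small $\beta$ | Existence is strongly NP-hard |
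|---|---|---|
| net | $r=\infty$, or $r=q=1$ | all other $(r,q)$ |
| gross | $q\le r$ (with a unique cheapest leader if $r=\infty$) | $q>r$ |

In the hard cases, a leader with spare capacity gains an amount of order $\beta$ by raising its price bid, because this displaces some reserve. It must therefore bid its price cap, where rivals can undercut its entire offer. A vanishing incentive thus imposes a choice that does not vanish: offer full capacity, or bid the cap. These choices can encode an interval packing problem, with the leaders' bid ranges as the intervals.

Section 2 presents the model, the example and related work. Sections 3 and 4 prove the two columns of the table. Section 5 discusses tolerances, tie-breaking and the consequences for algorithms.

## 2. On the market and its regularization

**2.1. The setting.** Leader $i\in\{1,\dots,N\}$ has unit cost $\varphi_i$. It bids a price $p_i\in[\varphi_i,\bar p_i]$ and offers a quantity $g_i\in[0,\bar g_i]$, where $\bar g_i>0$. The demand is $d>0$, and unserved demand $z$ has unit cost $V>\max_i\bar p_i$. The ISO solves
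$$\min_{l,z}\{p^\top l+Vz:\ 0\le l\le g,\ z\ge0,\ \mathbf 1^\top l+z=d\}.$$
This is problem (2.5) of [9] with a deficit variable, and it fits their general model (3.4). Without $z$, a leader whose output is needed to meet demand could obtain an unbounded price. Only price differences matter, so we allow negative costs.

**2.2. The regularized ISO problem.** For $\beta\ge0$ and $h$ as in (1.1), the regularized dual is
$$\max_{\pi,\lambda}\{\pi d-g^\top\lambda-\beta h(\lambda):\ \lambda\ge\pi\mathbf 1-p,\ \lambda\ge0,\ \pi\le V\}.$$
Since $h$ is monotone on $\mathbb R^N_+$, we may take $\lambda=[\pi\mathbf 1-p]^+$. The optimal prices are then the maximizers over $(-\infty,V]$ of the concave function
$$\Psi(\pi)=\pi d-g^\top[\pi\mathbf 1-p]^+-\beta h([\pi\mathbf 1-p]^+).$$
The optimality conditions require a *reserve* $\rho\in\beta\,\partial h([\pi\mathbf 1-p]^+)$, which can be taken nonnegative by the sign symmetry of $h$, such that
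$$\begin{cases}l_j=g_j+\rho_j&\text{if }p_j<\pi,\\ 0\le l_j\le g_j+\rho_j&\text{if }p_j=\pi,\\ l_j=0&\text{if }p_j>\pi,\end{cases}\qquad \mathbf 1^\top l+z=d,\qquad 0\le z\perp V-\pi\ge0 .$$
We call such a tuple $(\pi,l,z,\rho)$ a *clearing*. Every bid profile has one, since $\Psi$ attains its maximum and the dual constraints are linear.

Leader $i$ earns $u_i=(\pi-\varphi_i)x_i\ge0$, where its paid quantity is
$$x_i=\min\{l_i,g_i\}\quad\text{(net settlement)},\qquad x_i=l_i\quad\text{(gross settlement)}.$$
The two rules agree when $\beta=0$, and both arise from [9]. Inserting the regularized dispatch into the leaders' objectives, as in Theorem 3.3 there, gives gross settlement. Treating the reserve as energy from an outside battery, as in Section 4.2 there, gives net settlement.

**Definition 2.1 (Equilibrium).** A bid profile together with a clearing is an *$\varepsilon$-equilibrium* if no leader $i$ has a bid, and a clearing of the resulting profile, that pays it more than $u_i+\varepsilon$. An *equilibrium* is a $0$-equilibrium.

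This is the usual optimistic notion for EPECs. We use the constants
$$\Delta=\tfrac12\big(V-\max_i\bar p_i\big),\qquad G=V-\min_i\varphi_i,\qquad \Theta=G/\Delta\ge2 .$$
Let $\Lambda=(q+2r)N^2(NG)^{q-1}$ if $r<\infty$, and $\Lambda=qG^{q-1}$ if $r=\infty$. Throughout, $\eta$ is a number with $\eta\ge\beta\Lambda$. Subgradients of $h$ at $\lambda$ have dual norm at most $\|\lambda\|_r^{q-1}$. Hence, for all bids and all prices $\pi\le V$,
$$\mathbf 1^\top\rho\le\eta.\tag{2.1}$$

A price is *high* if it lies in $[V-\Delta,V]$. At a high price all offers are accepted, and $\lambda=\pi\mathbf 1-p\in[\Delta,G]^N$. Moreover,
$$x_i=d-z-\sum_{j\ne i}g_j-D_i,\qquad D_i=\begin{cases}\sum_j\rho_j&\text{(net)},\\ \sum_{j\ne i}\rho_j&\text{(gross)}.\end{cases}\tag{2.2}$$
For $r<\infty$ the reserve at a high price is unique, $\rho_j(\pi,p)=\beta\|\lambda\|_r^{q-r}\lambda_j^{r-1}$, and we write $D_i(\pi,p)$. On $[\Delta,G]^N$ we have $|\partial_i\partial_jh|\le(q+2r)\|\lambda\|_r^{q-1}/\Delta$, so
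$$\sum_j|\rho_j(\pi,p)-\rho_j(V,p)|\le\eta\,(V-\pi)/\Delta.\tag{2.3}$$

Finally, for a price level $c$, put
$$Y_i(c)=d-\sum_{j\ne i:\,p_j<c}g_j,\qquad E_i(c)=\sum_{j\ne i:\,p_j\ge c}g_j,\qquad\theta_i(c)=\frac{c-\varphi_i}{V-\varphi_i}.$$
Thus $Y_i(c)$ is the residual demand of leader $i$, and $E_i(c)$ is the quantity it can undercut at level $c$. Note that $\theta_i(c)\le1-1/\Theta$ for $c\le V-\Delta$.

**Lemma 2.2 (Bounds on deviations).**

(i) *In any clearing with price $c$, $x_i\le\min\{\bar g_i+\eta,\,Y_i(c)\}$.*

(ii) *In an $\varepsilon$-equilibrium, for all $i$ and all $c\in(\varphi_i,V]$,*
$$u_i+\varepsilon\ge(c-\varphi_i)\min\{\bar g_i,\,Y_i(c)-\eta\}.\tag{2.4}$$

*Here $\eta$ may be any bound satisfying (2.1).*

*Proof.* Item (i) holds because offers priced below $c$ are fully accepted.

For (ii), we may assume that the minimum is positive. Let $i$ bid $(\varphi_i,y)$, with $y>0$ below that minimum. A clearing with price below $c$ would have $z=0$ and $\mathbf 1^\top l\le y+d-Y_i(c)+\eta<d$. So every clearing has price at least $c$ and pays $i$ for at least $y$ units. Let $y$ increase to the minimum. ∎

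**Proposition 2.3 (Solution by sorting).** *Suppose that $\varphi_1\le\dots\le\varphi_N$ and $\eta\le d$. Under either settlement, the bids*
$$p_i=\varphi_i,\qquad g_i=\min\Big\{\bar g_i,\Big[d-\eta-\sum_{j<i}\bar g_j\Big]^+\Big\}$$
*form a $G\eta$-equilibrium with price $V$. In particular, taking $\beta=\eta=0$, the unregularized EPEC always has an equilibrium.*

*Proof.* The offers total at most $d-\eta$, so $V$ is a clearing price. If $g_i<\bar g_i$, then $\sum_{j\le i}g_j=d-\eta$, and $Y_i(c)\le g_i+\eta$ for $c>\varphi_i$. By Lemma 2.2(i), no leader can sell more than $g_i+\eta$ at a price above its cost. ∎

**Example 2.4 (Tikhonov regularization destroys all equilibria).** Let $V=20$ and $d=203$. There are two *base* leaders with $(\varphi,\bar p,\bar g)=(0,15,200)$ and two *peak* leaders with $(\varphi,\bar p,\bar g)=(16,19,1)$. With $h=\frac12\|\cdot\|_2^2$ and net settlement, there is no equilibrium for any $0<\beta\le10^{-3}$.

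Suppose there is one, and number the base leaders so that $l_1\le l_2$. The total reserve is at most $48\beta<0.05$. By (2.4) with $c=16$, each base leader earns more than $47$.

Assume first that $\pi\le19$, so that $l_2\ge100$. If $g_1\le l_1$, then (2.4) with $c=20$ gives $19l_2\ge20(l_2-2.05)$, which is false. Hence $0<l_1<g_1$, and $p_1=\pi\in(0,15]$. Now (2.4) with $c=\pi$ gives $l_2\ge200$, so $u_1\le45$, a contradiction.

Therefore $\pi>19$. A leader with spare capacity must bid its cap. Otherwise it could raise $p_i$ by a small $t$ and $g_i$ by $\beta t$ without changing the price.

We claim that the total peak offer $X$ is at least $1$. If not, both peak leaders bid $19$. The demand left at price $18.5$ by the base leaders and their reserves is some $Y>X$. By bidding $(18.5,1)$, either peak leader earns at least $2.5\min\{1,Y\}>2X$. But one of them currently earns at most $2X$, which proves the claim.

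If both base leaders had spare capacity, (2.4) with $c=15$ would give $x_1,x_2\ge150$, exceeding demand. So one offers $200$. The other then sells at most $2$ and earns at most $40$, a contradiction. □

**2.3. On related models and complexity results.** Nonexistence in multi-leader games is well known; see [10] and, for electricity markets, [8]. Carvalho et al. [1] prove that existence is $\Sigma_2^p$-hard for games among leaders who solve general linear bilevel programs. Complexity thresholds for network Cournot competition are studied in [5]. Those results concern the difficulty of the original game. Here the original game is always solvable, there is no network, and the difficulty is created by an arbitrarily small regularization. For positive results on smoothing the follower's response, under convexity assumptions not available here, see [6, 7].

Proposition 2.3 adapts to unequal costs a known withholding equilibrium; see Zhao, Botterud and Ilic [11, Propositions 1 and 4]. The undercutting arguments are of the classical Bertrand–Edgeworth type, used for electricity auctions in [3]. The interpretation of the penalty as a reserve is from [9]. Our reduction starts from the hardness of interval packing, due to Chrobak et al. [2] and sharpened by Folwarczný and Sgall [4].

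## 3. Penalties that preserve existence

We begin with a test for exact equilibria, which is used again in Section 4.

**Lemma 3.1 (Sufficient conditions).** *Consider bids with $g_i\ge\Theta\eta$ for all $i$, and a clearing with price $V$. They form an equilibrium if every leader $i$ satisfies the following conditions.*

(a) *Every deviation of $i$ that clears at a high price $c$ has paid quantity $x_i'\le x_i+\eta(V-c)/\Delta$.*

(b) *Either $g_i=\bar g_i$, or $z=0$ and*
$$\theta_i(c)\big(\min\{\bar g_i,\,g_i+E_i(c)\}+\eta\big)\le g_i\qquad\text{for }\varphi_i<c<V-\Delta.\tag{3.1}$$

*When $r<\infty$, condition (a) holds if $(p_i,g_i)=(\varphi_i,\bar g_i)$. It also holds if $z=0$ and $p_i$ minimizes $D_i(V,p)$ over $[\varphi_i,\bar p_i]$, the other bids being fixed.*

*Proof.* Consider a deviation that clears at price $c$. If $c\le\varphi_i$, it earns nothing. If $c$ is high, (a) bounds its profit by $u_i-(V-c)(x_i-\Theta\eta)\le u_i$.

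Otherwise, we show that $\theta_i(c)x_i'\le g_i$, which suffices since $g_i\le x_i$. If $g_i=\bar g_i$, Lemma 2.2(i) gives $\theta_i(c)x_i'\le(1-1/\Theta)(g_i+\eta)\le g_i$. If $z=0$, then $Y_i(c)\le g_i+E_i(c)+\eta$, so Lemma 2.2(i) and (3.1) apply.

For the last assertions, let $p'$ be the price bids after the deviation. Suppose that $(p_i,g_i)=(\varphi_i,\bar g_i)$. Under net settlement, $x_i'\le x_i$. Under gross settlement, $x_i'\le\bar g_i+\rho_i(c,p')$, and $\rho_i(V,p')\le\rho_i(V,p)$ by convexity of $h$. Thus (2.3) gives (a). In the other case, (2.2) gives $x_i'-x_i\le D_i(V,p)-D_i(c,p')$. Now (a) follows from $D_i(V,p)\le D_i(V,p')$ and (2.3). ∎

**Theorem 3.2 (Existence for small parameters).** *Assume one of the following:*

(i) *settlement is net, and either $r=\infty$ or $r=q=1$;*

(ii) *settlement is gross and $q\le r$, with a unique leader of least cost if $r=\infty$.*

*Then there is $\beta_0>0$, depending on the market and on $(r,q)$, such that an equilibrium exists for every $\beta\in(0,\beta_0]$.*

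*Proof.* Order the leaders by cost, set $\eta=\beta\Lambda$, and let all leaders bid their costs. If $\sum_j\bar g_j<d$, let all offer their capacities. For small $\beta$, this clears at price $V$.

Otherwise, let $\mathtt{mg}$ be the first index with $\sum_{j\le\mathtt{mg}}\bar g_j\ge d$, and set
$$g_j=\bar g_j\quad(j<\mathtt{mg}),\qquad g_j=\eta(2\Theta)^{N+1-j}\quad(j>\mathtt{mg}).$$
Choose $g_{\mathtt{mg}}$ so that the market clears at price $V$ with $z=0$. As $\beta\to0$, this offer tends from below to a number in $(0,\bar g_{\mathtt{mg}}]$.

For small $\beta$, in both cases all offers are feasible and at least $\Theta\eta$. In the second case, for small $\beta$, $j\ge\mathtt{mg}$ and $c>\varphi_j$,
$$E_j(c)+\eta\le2\eta(2\Theta)^{N-j}\le g_j/\Theta ,$$
which gives (3.1). It remains to check condition (a) of Lemma 3.1.

Under net settlement with $r=q=1$, $D_i=N\beta$ is constant. Under gross settlement with $q\le r<\infty$, the quantity $D_i=\beta\|\lambda\|_r^{q-r}\sum_{j\ne i}\lambda_j^{r-1}$ is nonincreasing in $\lambda_i$. In both cases, bidding cost minimizes $D_i$.

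Now let $r=\infty$. The total reserve at a high price $c$ is $\beta(c-\min_jp_j)^{q-1}$. It is $(\eta/\Delta)$-Lipschitz in $c$, and is attached only to the lowest bidders.

Under gross settlement, leader 1 holds the whole reserve, also after a deviation by another leader. This gives (a) for $i\ge2$. It holds for leader 1 because $\rho_1$ is already as large as possible and $D_1=0$.

Under net settlement, (a) is immediate for leaders at capacity. By (2.2), it holds for any other leader who cannot increase $\min_jp_j$, and so for all $i\ge2$. If $\mathtt{mg}=1$, we change $p_1$ to $\min\{\bar p_1,\varphi_2\}$ (to $\bar p_1$ if $N=1$) before choosing $g_1$. Then no leader can increase $\min_jp_j$, and the values $E_j(c)$ for $c>\varphi_j$ are unchanged. ∎

The uniqueness assumption in (ii) cannot simply be dropped. Take two leaders with $(\varphi,\bar p,\bar g)=(0,0,1)$, and let $V=1$, $d=3$ and $\beta<1$. Each can optimistically claim the whole reserve, so there is no equilibrium.

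## 4. Penalties that make existence hard

An instance of *interval packing* has $n$ items and two integers $C$ and $L$. Item $j$ has integer endpoints $0\le a_j<b_j\le m$ and a weight $w_j\in\{1,2,3\}$. For a set $S$ of items, write
$$w(S)=\sum_{j\in S}w_j,\qquad w(S,e)=\sum_{j\in S:\ a_j<e\le b_j}w_j .$$
A *solution* is a set $S$ with $w(S)\ge L$ and $w(S,e)\le C$ for $e=1,\dots,m$.

Deciding whether a solution exists is NP-hard. This is [4, Theorem 1.1] for the bit model with the optional policy, in the interval formulation given after that theorem. With $K=\sum_jw_j$, we may assume that $m\le2n$ and $1\le C,L\le K$.

**Theorem 4.1 (Hardness of the regularized EPEC).** *Fix $(r,q)$ and assume one of the following:*

(i) *settlement is net, $r<\infty$ and $(r,q)\ne(1,1)$;*

(ii) *settlement is gross and $q>r$.*

*There are an integer $\alpha=\alpha(r,q)$ and a polynomial-time map from interval packing instances to markets with the following properties. The market data are fractions whose numerators and denominators are polynomially bounded in the number $N$ of leaders. For every $\beta\in(0,N^{-\alpha}]$:*

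- *if the instance has a solution, the regularized EPEC has an equilibrium;*
- *otherwise, it has no $\beta N^{-\alpha}$-equilibrium.*

*In particular, deciding whether the regularized EPEC has an equilibrium is strongly NP-hard.*

The proof occupies the rest of this section.

**4.1. The market.** Set
$$F=16K^2,\quad \delta=\frac1{100F},\quad \zeta=\delta^3,\quad H=\delta^{-2},\quad V=2,\quad\tau=2-\delta,\quad\kappa=\frac{F\delta}{\tau}.$$
For $e=0,\dots,m$, define
$$A_e=\sum_{j:\,a_j\ge e}w_j,\qquad U_e=F+A_e+C+\frac12-\frac e{4m},\qquad c_e=\frac{2F}{F+U_e}.$$
The numbers $U_e$ decrease strictly, and
$$1-\frac1{8K}\le c_0<\dots<c_m<1,\qquad c_eU_e=(2-c_e)F.\tag{4.1}$$
There are $N=n+F+5\le2F$ leaders.

| Leaders | Cost | Price cap | Capacity |
|---|---|---|---|
| two base leaders | $0$ | $3/2$ | $H$ |
| two peak leaders | $\tau$ | $2-\delta/4$ | $\kappa$ |
| one leader for each item $j$ | $c_{a_j}$ | $c_{b_j}$ | $w_j$ |
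| $F$ padding leaders | $c_m$ | $c_m$ | $1$ |
| one anchor, indexed by $0$ | $-3N$ | $-3N$ | $1$ |

Items, padding leaders and the anchor are called *small*. For a small leader, let
$$\sigma_j=\frac{\delta\bar g_j}{2-\varphi_j}\le\delta\bar g_j,\qquad\text{so that}\qquad\theta_j(\tau)\bar g_j=\bar g_j-\sigma_j .$$
Write $\sigma(S)$ for the sum of $\sigma_j$ over a set $S$ of items, and $\sigma_{\rm pad}$ for the sum over the padding leaders. The demand is
$$d=H+F+\kappa+(K+F+1)-\sigma_{\rm pad}-(L-\tfrac12)\delta.\tag{4.2}$$
The capacity of all non-base leaders together is $Z=K+F+1+2\kappa\le2F$. Since $F\delta=0.01$,
$$d-H-Z\ge F-0.03,\qquad d\le H+3F.\tag{4.3}$$
Here $\Delta=\delta/8$ and $G=2+3N$. We fix $\eta=\zeta/\Theta\le\zeta/3$ and consider any $0<\beta\le\eta/\Lambda$.

The construction works as follows. One base leader will have spare capacity. It undercuts the peak leaders unless it sells about $F$, and leaving it this much requires items of total weight at least $L$ to withhold. These items must bid their caps. If their intervals overload a point $e$, the base leader prefers to undercut at $c_e$. The anchor serves to make the reserve monotone in the other leaders' bids.

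**Lemma 4.2 (Behavior of the reserve).** *There is $\gamma\in(0,1]$, with $1/\gamma$ bounded by a polynomial in $F$ that depends only on $(r,q)$, such that the following holds for all bids and all high $\pi$.*

(i) *For $i\ne0$, raising $p_i$ by $t$ within its range lowers $D_i(\pi,p)$ by at least $\gamma\beta t$, and does not increase the total reserve.*

(ii) *Suppose both peak leaders bid at least $c^*=2-\delta/3$. Let $Q$ be the total reserve attached to the non-peak leaders at price $c^*$; it does not depend on the two peak bids. Under net settlement,*
$$Q\le\mathbf 1^\top\rho(\pi,p)-\gamma\beta\Delta/2 .$$
*Under gross settlement, $Q\le\sum_{j\text{ non-peak}}\rho_j(\pi,p)$, and $\rho_j(\pi,p)\ge\gamma\beta$ for every $j$.*

*Proof.* In both cases of Theorem 4.1, $r<\infty$ and $(r,q)\ne(1,1)$. The vector $\pi\mathbf 1-p$ belongs to
$$\mathcal B=\{\lambda:\ 3N\le\lambda_0\le3N+2,\ \ 0<\lambda_j\le2\text{ for }j\ne0\}.$$
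Put $M_s=\sum_j\lambda_j^s$ and $T=\sum_j\partial_jh=\|\lambda\|_r^{q-r}M_{r-1}$. Differentiation gives
$$\partial_iT=\|\lambda\|_r^{q-2r}\lambda_i^{r-2}\big[(r-1)(M_r-\lambda_iM_{r-1})+(q-1)\lambda_iM_{r-1}\big],$$
$$\partial_i(T-\partial_ih)=(q-r)\|\lambda\|_r^{q-2r}\lambda_i^{r-1}\sum_{j\ne i}\lambda_j^{r-1}.$$
On $\mathcal B$ and for $i\ne0$, we have $M_r-\lambda_iM_{r-1}\ge\lambda_0^{r-1}(\lambda_0-2N)\ge1$. So the first derivative is positive, and the second is positive if $q>r$.

On the part of $\mathcal B$ where all coordinates are at least $\Delta/2$, every $\lambda_j$ and the norm $\|\lambda\|_r$ lie in $[\Delta/2,5N]$. There, these positive derivatives and all the $\partial_jh$ have a common inverse-polynomial lower bound $\gamma\le1$. This proves (i) and the last claim of (ii).

Let $\lambda=\pi\mathbf 1-p$ and $\lambda'=[c^*\mathbf 1-p]^+\le\lambda$. Exactly the peak coordinates of $\lambda'$ vanish, and $Q=\beta\sum_{j\text{ non-peak}}\partial_jh(\lambda')$. If $q>r$, each $\partial_jh$ is nondecreasing in every coordinate, which proves the gross case.

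For the net case, let $\nu=\lambda_0/\lambda_0'\ge1$. Since $p_0$ is the lowest bid, $\nu\lambda'\le\lambda$, with equality in coordinate $0$. Let $v$ be the indicator vector of the peak leaders. The functions $\partial_jh$ are homogeneous of degree $q-1\ge0$, and $T$ increases on $\mathcal B$ in every coordinate other than $0$. Therefore
$$Q/\beta\le\sum_{j\text{ non-peak}}\partial_jh(\nu\lambda')\le\lim_{t\downarrow0}T(\nu\lambda'+tv)\le T\big(\lambda-\tfrac\Delta2v\big)\le T(\lambda)-\gamma\Delta/2.\qquad∎$$

**4.2. From a packing to an equilibrium.**

**Proposition 4.3 (Construction of an equilibrium).** *If the packing instance has a solution $S$, the regularized EPEC has an equilibrium.*

*Proof.* Consider the following bids.

- Base leader 2, one peak leader, the anchor and the items outside $S$ bid their costs and offer their capacities.
- The padding leaders and the items in $S$ bid their caps and offer $\bar g_j-(1-\delta)\sigma_j$.
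- The other peak leader bids its cap and offers $\zeta$.
- Base leader 1 bids its cap and offers the quantity $y$ that clears the market at price $2$ with $z=0$.

By (4.2),
$$y=F+\sigma(S)-(L-\tfrac12)\delta-\delta\big(\sigma_{\rm pad}+\sigma(S)\big)-\zeta-\mathbf 1^\top\rho .$$
By (4.1), $\sigma(S)\ge\delta w(S)(1-\frac1{8K})\ge\delta(L-\frac18)$. Also, $\sigma_{\rm pad}+\sigma(S)\le0.02$. Hence
$$F+\delta/4\le y\le F+K\delta<H.$$
All offers are at least $\zeta=\Theta\eta$. Condition (a) of Lemma 3.1 holds, because every leader either bids cost and capacity, or bids its cap, which minimizes $D_i$ by Lemma 4.2(i). We check (3.1) for the leaders with spare capacity.

*The peak leader offering $\zeta$.* For $c>\tau$ we have $E_i(c)=0$, and $(1-1/\Theta)(\zeta+\eta)\le\zeta$.

*The other leaders, for $c>\tau$.* Here $E_i(c)\le\zeta$, $\theta_i(c)\le1-\Delta/2$ and $g_i\ge1/2$. The left side of (3.1) is at most $g_i-\Delta/4+2\zeta\le g_i$.

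*Small leaders, for $c\le\tau$.* The left side is at most $\bar g_j-\sigma_j+\eta$. This is at most $g_j$, because $\delta\sigma_j\ge\delta^2/2\ge\eta$.

*Base leader 1, for $c\le\tau$.* It suffices to show that $c(E_1(c)+\eta)\le(2-c)y$. If $c>c_m$, then $E_1(c)=\kappa+\zeta$, and
$$c(E_1(c)+\eta)\le\tau\kappa+4\zeta=\delta F+4\delta^3\le\delta y\le(2-c)y.$$
Otherwise, let $e$ be the least index with $c\le c_e$. The small leaders bidding at least $c$ are the padding leaders, the items with $a_j\ge e$, and the items of $S$ with $a_j<e\le b_j$. Thus
$$E_1(c)+\eta\le F+A_e+C+\kappa+2\zeta\le U_e.$$
Finally, (4.1) gives $cU_e\le(2-c_e)F\le(2-c)y$. ∎

**4.3. Back from an equilibrium to a packing.** Set $\mu=\gamma\beta\Delta/2$ and $\varepsilon=\Delta\mu\zeta$. Then $\mu\le\eta$ and $\varepsilon\le\min\{\Delta\eta,\zeta^2\}$.

**Proposition 4.4 (Recovery of a packing).** *In any $\varepsilon$-equilibrium, the items with $g_j\le\bar g_j-\eta$ form a solution of the packing instance.*

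*Proof.* Call a leader *withholding* if $g_i\le\bar g_i-\eta$, and let $S$ be the set of withholding items.

*Step 1: the price is high.* Number the base leaders so that $l_1\le l_2$. By (2.4) with $c=2$ and (4.3),
$$u_1\ge2F-0.1.\tag{4.4}$$
In particular, $l_1>0$ and $\pi\ge u_1/(H+\eta)\ge\zeta$. Suppose that $\pi<2-\Delta$. Then $z=0$, so $l_2\ge(d-Z-\eta)/2\ge H/2$.

If $g_1\le l_1$, then $Y_2(2)\ge l_2-Z$. Since $l_2\le H+\eta$, (2.4) gives
$$(2-\Delta)l_2+\varepsilon\ge2(l_2-Z-\eta).$$
This implies $\Delta l_2\le5F$, whereas $\Delta H/2=6.25F$. Hence $0<l_1<g_1$, and therefore $p_1=\pi\le3/2$.

The offer of leader 1 is then not subtracted in $Y_j(\pi)$. By (4.3), $Y_j(\pi)-\eta\ge\bar g_j$ for base leader 2 and for every small leader. For these leaders, (2.4) with $c=\pi$ shows that
$$\varphi_j\le\pi-\zeta\quad\Longrightarrow\quad l_j\ge\bar g_j-\varepsilon/\zeta\ge\bar g_j-\zeta .$$
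This applies to leader 2 and to the anchor.

If $c_m\le\pi-\zeta$, it applies to all small leaders. Then $l_1\le F+1$ and $u_1\le\frac32(F+1)$, contradicting (4.4).

Otherwise, let $e$ be the least index with $c_e>\pi-\zeta$. The implication applies to all items with $a_j<e$, so
$$l_1\le2F+A_e+\kappa+N\zeta\le F+U_e-1 .$$
Therefore $u_1\le(c_e+\zeta)(F+U_e-1)\le2F-c_e+3F\zeta$, which again contradicts (4.4).

So the price is high. Consequently, $g_i\le x_i\le g_i+\eta$, $\sum_ig_i\le d$, and $Y_i(c)\ge g_i+E_i(c)$. Dividing (2.4) by $2-\varphi_i\ge\Delta$ and using $2\eta+\varepsilon/\Delta\le\zeta$, we obtain
$$g_i\ge\theta_i(c)\min\{\bar g_i,\,g_i+E_i(c)\}-\zeta\qquad(\varphi_i<c\le2).\tag{4.5}$$

*Step 2: a withholding leader bids $p_i\ge\bar p_i-\zeta$.* This is trivial for the anchor. Let any other withholding leader raise its price bid to $\bar p_i$. By Lemma 4.2(i), the total reserve at price $\pi$ falls by an amount in $[0,\eta]$. The leader can add this amount to its offer, and the market then clears with the same $\pi$ and $z$.

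By (2.2), its paid quantity grows by at least $\gamma\beta(\bar p_i-p_i)\ge\mu(\bar p_i-p_i)$. Its margin $\pi-\varphi_i$ is at least $\Delta$. Thus $\Delta\mu(\bar p_i-p_i)\le\varepsilon$, as claimed.

*Step 3: the peak leaders together offer at least $\kappa-\zeta$.* This is clear unless both are withholding. In that case both bid above $c^*$, by Step 2. Let $X$ be their total paid quantity, and put
$$Y=d-\sum_{j\text{ non-peak}}g_j-Q .$$
Lemma 4.2(ii) gives $Y\ge X+\mu$ under net settlement, and $Y\ge X\ge\mu$ under gross settlement.

Let one peak leader deviate to $(c^*,\kappa)$. The left derivative of $\Psi$ at $c^*$ is then $Y>0$, so every clearing price is at least $c^*$. The deviator is dispatched $Y$ if the price equals $c^*$, and at least $\kappa$ if the price is larger. It therefore earns at least $\frac23\delta\min\{\kappa,Y\}$. Adding the equilibrium inequalities of the two peak leaders gives
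$$\delta X+2\varepsilon\ge\tfrac43\delta\min\{\kappa,Y\}.$$
If $Y\le\kappa$, this yields $\mu\le Y\le6\varepsilon/\delta<\mu$, which is impossible. Hence $X\ge\frac43\kappa-2\varepsilon/\delta\ge\kappa$, and the peak offers total at least $X-\eta\ge\kappa-\zeta$.

*Step 4: every small leader offers $g_j\ge\bar g_j-\sigma_j-\zeta$.* Apply (4.5) with $c=\tau$. If the minimum there equals $\bar g_j$, we are done. Otherwise, Step 3 and $\theta_j(\tau)\ge1/2$ give
$$\sigma_j\ge(1-\theta_j(\tau))g_j\ge\kappa/2-2\zeta\ge4\delta-2\zeta ,$$
which contradicts $\sigma_j\le3\delta$.

*Step 5: $w(S)\ge L$.* If both base leaders were withholding, both would bid above $4/3$. Then $Y_i(4/3)\ge d-Z\ge H+\eta$ for both, and (2.4) would give $x_1+x_2\ge\frac43H-\varepsilon>d$. So one base leader offers at least $H-\zeta$. Let $y$ be the offer of the other.

Let $E(c)$ be the total offer of the non-base leaders who bid at least $c$. Since $y+E(c)\le d-H+\zeta\le H$, (4.5) gives
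$$cE(c)\le(2-c)y+2\zeta\qquad(0<c\le2).\tag{4.6}$$
With $c=\tau$ and Step 3, this yields $y\ge F-4\delta^2$. On the other hand, $\sum_ig_i\le d$, (4.2) and Steps 3 and 4 give
$$y\le F+\sigma(S)-(L-\tfrac12)\delta+\sigma_0+N\zeta\le F+\delta\big(w(S)-L+\tfrac34\big).$$
Hence $w(S)-L>-1$, and $w(S)\ge L$ by integrality. We also obtain $y\le F+K\delta$.

*Step 6: $w(S,e)\le C$ for every $e$.* Let $c=c_e-\zeta$. The padding leaders and the items with $a_j\ge e$ bid at least $c$. By Step 2, so do the items of $S$ with $a_j<e\le b_j$. The total capacity of these leaders is
$$B=F+A_e+w(S,e)\le2F.$$
Step 4 gives $E(c)\ge(1-\delta)B-N\zeta\ge B-0.03$. By (4.6) and (4.1),
$$c_e(B-0.03)\le(2-c_e)F+2K\delta+\zeta(B+F+2)\le c_eU_e+0.01 .$$
Since $c_e\ge7/8$, we get $B\le U_e+0.05<F+A_e+C+1$. Integrality gives $w(S,e)\le C$. ∎

*Proof of Theorem 4.1.* The market is built in polynomial time, and its data have polynomially bounded numerators and denominators. Since $F\le N\le2F$, both $\eta/\Lambda$ and $\varepsilon/\beta=\gamma\Delta^2\zeta/2$ are at least $N^{-\alpha}$ for some integer $\alpha=\alpha(r,q)$. The two assertions now follow from Propositions 4.3 and 4.4. ∎

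## 5. Putting the lower bound in perspective

**5.1. Tolerance and size of the parameter.** For the markets of Theorem 4.1, Proposition 2.3 finds a $\beta G\Lambda$-equilibrium by sorting, and $G\Lambda$ is polynomial in $N$. So the tolerance $\beta N^{-\alpha}$ cannot be enlarged by more than a polynomial factor. In particular, its linear dependence on $\beta$ is optimal.

The same market serves for all $\beta\in(0,N^{-\alpha}]$. It is therefore also NP-hard to decide whether regularized equilibria exist along some sequence $\beta_k\downarrow0$. Multiplying $\beta$, the demand and all capacities by a common factor gives an equivalent game, so hardness also holds for each fixed rational $\beta>0$.

Proposition 4.4 reads a packing directly from the offers. Hence, in the cases of Theorem 4.1 and unless P = NP, no polynomial-time method can return a $\beta N^{-\alpha}$-equilibrium whenever an exact equilibrium exists. This includes methods that use warm starts in $\beta$.

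**5.2. Tie-breaking.** Theorem 4.1 does not depend on the leaders' optimism. The deviations in Lemma 2.2(ii) and in Step 3 earn the stated profit under every clearing.

The deviation in Step 2 and the equilibrium of Proposition 4.3 both clear at a high price, and such a clearing is unique. Indeed, $\Psi$ is strictly concave above the largest bid. This is immediate if $q>1$. If $r>1$, it holds because the anchor prevents $p$ from being a multiple of $\mathbf 1$.

The theorem thus remains true when leaders evaluate deviations pessimistically, or when the ISO uses any fixed rule to select a clearing.

## Concluding remarks

The convergence results of [9] for fixed bids hold for every penalty in (1.1), but they cannot be extended to a general guarantee that regularized equilibria exist. In the one-bus market with a deficit cost, regularization has no existence problem to repair, and it can introduce a strongly NP-hard one.

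The classification also supports a choice made in [9]. Among the $\ell_r$-norms under net settlement, existence for small $\beta$ is guaranteed exactly for $r=1$ and for $r=\infty$, the norm used in their experiments. Under gross settlement, the Tikhonov penalty and all $\ell_r$-norms preserve existence for small $\beta$, with the stated condition when $r=\infty$. We have not addressed networks or several markets, where the unregularized game may itself lack an equilibrium.
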